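# Optimal Finite-Time Regret for Bayesian Optimization by Kernel Regression and Density-based Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BOKE algorithm of Zhu et al. replaces the Gaussian process in Bayesian optimization with a kernel regression surrogate and a kernel density bonus. Its known convergence guarantee is asymptotic: for a specially constructed bandwidth schedule, the simple regret tends to zero in probability. We prove a finite-time, instance-dependent bound on the simple and cumulative regret of BOKE for every continuous objective. The acquisition function is unchanged, and only its trade-off parameter is rescheduled. For smoothness $s$ and margin exponent $\kappa<1$ in dimension $d$, the expected simple regret is $O(T^{-s/(d+2s-s\kappa)})$. This rate has no logarithmic factor, needs no knowledge of the budget $T$, and is minimax optimal. For the original trade-off parameters, we obtain almost sure rates, a bound on the fill distance, and a necessary and sufficient condition for sublinear regret.

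**Keywords:** Bayesian optimization, kernel regression, kernel density estimation, minimax regret.

## 1 Introduction

Bayesian optimization (BO) maximizes a noisy black-box function by fitting a surrogate and querying the point that maximizes an acquisition function. The usual surrogate is a Gaussian process [2], which becomes expensive as data accumulate. Kernel regression (KR) is a cheaper alternative [3, 4]. Zhu et al. [1] combine it with a density-based exploration term in the BOKE algorithm, whose total cost is quadratic in the number of queries.

The main theorem of [1, Section 4.3] assumes a trade-off parameter $\beta_t=\Omega(\sqrt{\ln t})$ and has two parts. For a fixed bandwidth and $\gamma\in(0,1)$, the simple regret is asymptotically at most of order $h^{\gamma d/2}\sqrt{\ln(1/h)}+\omega_f(h^{1-\gamma})$. Here $h$ is the fill distance of the queries and $\omega_f$ is the modulus of continuity of the objective. For one data-dependent bandwidth schedule, the simple regret tends to zero in probability. No rate is given for $h$. Even the best possible value $h\asymp T^{-1/d}$ would give nothing better than $(\ln T/T)^{1/(d+2)}$ for a non-constant objective, however smooth. Finite-time guarantees are posed as an open problem in [1, Section 6].

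The benchmark comes from continuum-armed bandits, where the optimal exponents are known under smoothness and margin conditions [5–8]; see [9] for recent instance-dependent results. The upper bounds in [5–8] lose logarithmic factors. So does the recent LiP-UCB method [10], which, like BOKE, maximizes an index over the whole domain. The standard way to remove the logarithm from the worst-case Hölder rate is to discretize the domain and run a minimax-optimal finite-armed policy such as MOSS [11, 12].

Two earlier works are closest to our analysis. Domingues et al. [13] bound the regret of an optimistic kernel smoothing method in reinforcement learning. Their method uses a fixed bandwidth and a Lipschitz interpolation step, and their bounds hold up to logarithms. Lattimore [14] shows that, for finitely many arms and a known horizon $T$, a *decreasing* trade-off parameter of order $\sqrt{\ln(2T/t)}$ is minimax optimal. Our schedule is a blockwise version of his. We also borrow his idea that the number of samples at the optimum must keep pace with the falling bonus.

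We show that BOKE with this schedule attains the minimax rate up to a constant factor, with no grid, no restart and no knowledge of the budget (Theorem 4.7 and Corollary 4.8). The exponents are classical; the new result is that BOKE attains them without logarithmic loss. For example, Silverman's bandwidth rule gives expected simple regret $O(T^{-2/(d+4)})$ on smooth objectives with interior maximizers. For every $\beta_t=\Omega(\sqrt{\ln t})$, we replace the convergence in probability of [1] by an almost sure rate with explicit bandwidths (Theorem 4.10). We also characterize the increasing schedules that have sublinear regret (Theorem 4.11).

The finite-armed argument does not transfer directly, for two reasons. First, a union bound over the domain would restore the logarithm, so we control the noise on average over cells. Second, the kernel density at the optimizer can fall as the bandwidth shrinks. We therefore track a moving point near the optimizer, at which the density is comparable to a monotone count.

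Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 contains the error bounds, the consistency results and the regret analysis. Section 5 lists the remaining limitations.

## 2 Background

We write $B(x,r)$ for the closed Euclidean ball, $\operatorname{vol}$ for Lebesgue measure, $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$. The first $t$ queries form $X_t=\{x_1,\dots,x_t\}$, and their fill distance is $h_t=\sup_{x\in\mathcal X}\min_{i\le t}\|x-x_i\|$.

### 2.1 Problem formulation

We maximize a continuous function $f$ on a compact convex set $\mathcal X\subset\mathbb R^d$ from observations $y_t=f(x_t)+\varepsilon_t$. Fix a maximizer $x^*$, and put $f^*=f(x^*)$ and $\Delta=f^*-f$. If $\hat x_T$ is the point recommended after $T$ queries, the cumulative and simple regrets are
$$\mathscr R_T=\sum_{t=1}^T\Delta(x_t),\qquad \mathscr S_T=\Delta(\hat x_T).$$

### 2.2 Regularity of the objective

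In the spirit of the weak Lipschitz condition of [7], we use the relaxed modulus
$$\varpi(r)=\sup\{\Delta(x)-2\Delta(x'):x,x'\in\mathcal X,\ \|x-x'\|\le r\}.\tag{1}$$
It satisfies $0\le\varpi(r)\le\omega_f(r)$, so $\varpi(r)\to0$ as $r\to0$. Cutting a segment into $j$ equal pieces gives
$$\Delta(x)+\varpi(r)\le2^j\big(\Delta(x')+\varpi(r)\big)\quad\text{if }\|x-x'\|\le jr.\tag{2}$$

We measure the size of the near-optimal region by
$$\Gamma(\lambda)=\int_{\mathcal X}\frac{1+\ln(1+\Delta(x)/\lambda)}{\lambda+\Delta(x)}\,dx,\qquad\lambda>0.\tag{3}$$
This function is continuous and decreasing, and $\Gamma(\lambda)\le\operatorname{vol}(\mathcal X)/\lambda$.

For $s>0$ and $0\le\kappa\le d/s$, let $\mathcal C(s,\kappa,L)$ be the class of continuous $f$ such that
$$\Delta\le L,\qquad\varpi(r)\le Lr^s,\qquad\operatorname{vol}\{\Delta\le u\}\le Lu^\kappa\qquad\text{for all }r,u>0.$$
The last inequality is the margin condition of [6]. The following functions belong to such a class for some $L$ (see Appendix A.1):

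- $s$-Hölder functions with $s\le1$, with $\kappa=0$;
- functions with Lipschitz gradient and only interior maximizers, with $s=2$ and $\kappa=0$;
- $C^2$ functions on an interval whose maximizers are interior and nondegenerate, with $s=2$ and $\kappa=1/2$.

## 3 The BOKE method

### 3.1 Confidence bound criterion

Given a kernel profile $\Psi$ and bandwidths $\ell_t$, let $k_t(x,x')=\Psi((x-x')/\ell_t)$. The kernel density, the KR surrogate and the acquisition function of [1] are
$$W_t(x)=\sum_{i\le t}k_t(x,x_i),\qquad m_t(x)=\frac{\sum_{i\le t}k_t(x,x_i)y_i}{W_t(x)},\qquad a_t(x)=m_t(x)+\frac{\beta_t}{\sqrt{W_t(x)+\varrho}}.\tag{4}$$
Here $\varrho>0$ and $\beta_t\ge0$ are deterministic. As in [1], $m_t(x)=t^{-1}\sum_{i\le t}y_i$ when $W_t(x)=0$.

After $T_0\ge1$ arbitrary initial queries, BOKE maximizes $a_t$. Since $a_t$ can be discontinuous, we allow any measurable choice of $x_{t+1}$ with
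$$a_t(x_{t+1})\ge\sup_{x\in\mathcal X}a_t(x)-1/t,\qquad t\ge T_0.\tag{5}$$

### 3.2 A sawtooth schedule

For a constant $b_0$, set
$$\beta_t=b_0\sqrt{1+\ln\frac{H}{t-H+1}}\qquad\text{for }H\le t<2H,\quad H=1,2,4,8,\dots\tag{6}$$
The parameter starts each block at order $\sqrt{\ln t}$ and then falls. The average of $\beta_t^2$ over a block is at most $2b_0^2$. All observations are kept from one block to the next, and the computational cost is that of [1].

With this schedule we recommend one of $x_1,\dots,x_T$ uniformly at random, as in [15]. Then $\mathbb E\mathscr S_T=\mathbb E\mathscr R_T/T$. The same quantity bounds the expected regret of the best queried point.

## 4 Convergence analysis

The following conditions hold throughout.

**Assumption 1.** The compact convex set $\mathcal X$ has an interior point.

**Assumption 2.** $f$ is continuous, and $F$ is an upper bound on $\Delta$.

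**Assumption 3.** $\Psi:\mathbb R^d\to[0,1]$ is $\theta$-Hölder for some $\theta>0$, vanishes outside $B(0,R)$, and has $\Psi(0)=1$.

**Assumption 4.** For some filtration $(\mathcal F_t)$, the query $x_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{\gamma\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\gamma^2\varsigma^2/2}$ for all real $\gamma$, where $\varsigma>0$.

**Assumption 5.** The bandwidths are deterministic and non-increasing. For some $A\ge1$, we have $\ell_1\le A$ and $\ell_t\le A\ell_{2t}$ for all $t$.

Assumptions 1–4 are those of [1], except that the noise need not be independent. Assumption 5 covers constant bandwidths and all decreasing power laws. Unless stated otherwise, positive constants $C,c$, with or without subscripts, depend only on $\mathcal X,\Psi,F,\varsigma,\varrho$ and $A$. Those without subscripts may change from line to line.

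We work on one block at a time. Fix an integer $H\ge T_0$, and put
$$J=\{H,\dots,2H-1\},\qquad\ell=\ell_H.$$
Choose $r_0\in(0,R]$ with $\Psi\ge1/2$ on $B(0,Ar_0)$. For $t\in J$ we have $\ell/A\le\ell_t\le\ell$, so
$$k_t(x,x')\ge\tfrac12\ \text{ if }\|x-x'\|\le r_0\ell,\qquad k_t(x,x')=0\ \text{ if }\|x-x'\|>R\ell.\tag{7}$$
For $z\in\mathcal X$, define
$$B_j(z)=\mathcal X\cap B(z,jR\ell),\qquad N_t(z)=\#\{i\le t:x_i\in B_2(z)\}.$$

We call a random variable $Z$ *light* if $Z\ge1$ and $\mathbb Ee^Z\le2e$. A deterministic convex combination of light variables is light, by Jensen's inequality. Suppose a statement becomes weaker as $u$ grows and holds with probability at least $1-e^{-u}$ for every $u\ge0$. Then it holds almost surely with $u=2Z$ for a light $Z$. Indeed, take $Z=1+E/2$, where $E$ is the infimum of the valid $u$.

### 4.1 Prediction error bounds for KR

The error bounds of [1] use Hoeffding's inequality for a fixed design, whereas the queries of BOKE depend on the noise. We start instead from Ville's inequality for the exponential supermartingale. For a fixed bounded function $\psi$ and $\gamma,u>0$, it shows that with probability at least $1-2e^{-u}$,
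$$\Big|\sum_{i\le t}\psi(x_i)\varepsilon_i\Big|\le\frac{\gamma\varsigma^2}{2}\sum_{i\le t}\psi(x_i)^2+\frac u\gamma\qquad\text{for all }t.\tag{8}$$

Write $\nu_t(x)=\sum_{i\le t}k_t(x,x_i)\varepsilon_i$. The next lemma is proved in Appendix A.2 by the standard devices of chaining and peeling.

**Lemma 4.1.** *Fix $z\in\mathcal X$ and $u\ge0$.*

*(a) Let $\gamma>0$ and $\eta\in(0,1]$. With probability at least $1-e^{-u}$, for all $t\in J$ and $x\in B_1(z)$,*
$$|\nu_t(x)|\le\gamma\big(W_t(x)+\eta N_t(z)\big)+C\,\frac{u+\ln(e/\eta)}{\gamma}.$$

*(b) Let $n\ge1$. With probability at least $1-e^{-u}$, for all $t\in J$ with $N_t(z)\le n$ and all $x\in B_1(z)$ with $W_t(x)>0$,*
$$|\nu_t(x)|\le C\sqrt{W_t(x)\big(u+\ln(en/W_t(x))\big)}.$$

All our results come from comparing a lower and an upper bound on
$$U_t=a_t(x_{t+1})-f^*.$$

#### 4.1.1 A lower bound on the acquisition value

Let $D(z)=1/H+\max_{B_3(z)}\Delta$. By (2),
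$$D(z)\le C\big(\Delta(z)+\varpi(\ell)+1/H\big).$$

**Lemma 4.2.** *Fix $z\in\mathcal X$ and $n\ge1$. Put $v_t=1+\#\{i\le t:x_i\in B_1(z)\}$, $\Lambda_t=\ln(2n/v_t)$ and $c_1=(1+\varrho)^{-1/2}$.*

*(a) There is a light $Z$ such that every $t\in J$ with $N_t(z)\le n$ satisfies $\Lambda_t\ge0$ and*
$$U_t\ge-D(z)+\frac{c_1\beta_t-C_1\sqrt{Z+\Lambda_t}}{\sqrt{v_t}}.\tag{9}$$

*(b) For every $t\in J$, $\ \mathbb E\big[U_t^-\mathbf 1\{N_t(z)>n\}\big]\le D(z)+Cn^{-1/2}$.*

**Proof.** For $j=1,2$, the set $B_j(z)$ has a deterministic $r_0\ell$-net of at most $C$ of its points. By (7) and the pigeonhole principle, if $B_j(z)$ contains $N$ of the first $t$ queries, then some net point has $W_t\ge c_2N$. We may take $c_2\le1$.

(a) Let $N=v_t-1$. Since $N\le n$, we have $\Lambda_t\ge0$.

Suppose first that $N\ge1$. Then $W_t(z)\le N$, while some point of $B_1(z)$ has $W_t\ge c_2N$. The set $B_1(z)$ is convex and $W_t$ is continuous. By the intermediate value theorem, some $x\in B_1(z)$ has $c_2N\le W_t(x)\le N$, and hence
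$$c_2v_t/2\le W_t(x)\le v_t.$$
The bonus at $x$ is at least $c_1\beta_t/\sqrt{v_t}$. Lemma 4.1(b) supplies a light $Z'$, not depending on $t$ or $x$, such that
$$m_t(x)\ge f^*-\max_{B_3(z)}\Delta-C\sqrt{(Z'+\Lambda_t)/v_t}.$$

If $N=0$, take $x=z$. Then $W_t(z)=0$, $v_t=1$, and the bonus is at least $c_1\beta_t$. Apply (8) with $\psi=1$, with $\gamma=\sqrt{u+1}$, and with $u+1$ in place of $u$. This gives a light $Z''$ with $\sup_t|t^{-1}\sum_{i\le t}\varepsilon_i|\le C\sqrt{Z''}$. Hence $m_t(z)\ge f^*-F-C\sqrt{Z''}$.

In both cases, (9) follows from (5) with $Z=(Z'+Z'')/2$.

(b) Let $w=c_2n$. On the event $N_t(z)>n$, some net point $x$ of $B_2(z)$ has $W_t(x)\ge w$, and then $U_t^-\le D(z)+|\nu_t(x)|/W_t(x)$. For a fixed net point and $y>0$, apply (8) with $\psi=k_t(x,\cdot)$, $\gamma=y/\varsigma^2$ and $u=wy^2/(2\varsigma^2)$. It gives
$$\mathbb P\big[W_t(x)\ge w,\ |\nu_t(x)|>yW_t(x)\big]\le2e^{-wy^2/(2\varsigma^2)}.$$
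Integrate over $y$ and sum over the net. ∎

#### 4.1.2 An upper bound on the acquisition value

Take a maximal $(r_0\ell/2)$-separated subset of $\mathcal X$, and partition $\mathcal X$ into its Voronoi cells $Q$, with centers $z_Q$. Each cell has diameter at most $r_0\ell$ and lies in $B_1(z_Q)$. By convexity, it contains a copy of $\mathcal X$ contracted towards $z_Q$ by a factor $c\ell$. So $\operatorname{vol}(Q)\ge c\ell^d$, and the number $K$ of cells is at most $C\ell^{-d}$. By separation, each point lies in at most $C$ of the sets $B_2(z_Q)$.

Fix $\lambda>0$ with $\lambda\ge\varpi(\ell)$, and put
$$G=\ell^{-d}\Gamma(\lambda),\qquad g_Q=\lambda+\min_{B_2(z_Q)}\Delta,\qquad L_Q=1+\ln(g_Q/\lambda).$$
Inequality (2), followed by integration over each cell, gives
$$g_Q\le\lambda+\Delta\le Cg_Q\ \text{ on }Q,\qquad\sum_Q\frac{L_Q}{g_Q}\le CG.\tag{10}$$
If $\lambda\le1$, then $g_Q\le F+1$, and therefore
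$$K+\sum_Qg_Q\le CG.\tag{11}$$

**Lemma 4.3.** *There are random variables $M_Q\ge0$ and a light $Z$, with $\sum_QM_Q\le C(H\lambda+GZ)$, such that the following holds. If $t\in J$, $x_{t+1}\in Q$ and $p_t:=U_t-\lambda+g_Q/2>0$, then*
$$W_t(x_{t+1})\le\frac{2M_Q}{p_t}+\frac{4\beta_t^2}{p_t^2}.\tag{12}$$

**Proof.** Apply Lemma 4.1(a) at $z_Q$ with $\gamma=g_Q/2$ and $\eta=\lambda/g_Q$. For a light $Z_Q$, all $t\in J$ and all $x\in Q$,
$$|\nu_t(x)|\le\tfrac12g_QW_t(x)+M_Q,\qquad M_Q:=\lambda N_{2H}(z_Q)+C\,\frac{Z_Q+L_Q}{g_Q}.$$
Let $Z$ be the average of the $Z_Q$ with weights proportional to $1/g_Q$. The bound on $\sum_QM_Q$ follows from (10) and $\sum_QN_{2H}(z_Q)\le CH$.

For (12), we may assume that $w=W_t(x_{t+1})>0$. Every query contributing to $m_t(x_{t+1})$ lies in $B_2(z_Q)$, so its gap is at least $g_Q-\lambda$. Hence
$$U_t\le-(g_Q-\lambda)+\frac{g_Q}2+\frac{M_Q}w+\frac{\beta_t}{\sqrt w}.$$
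Equivalently, $p_t\le M_Q/w+\beta_t/\sqrt w$. One of these two terms is at least $p_t/2$, which gives (12). ∎

**Lemma 4.4.** *With $Z$ as in Lemma 4.3, the following hold almost surely.*

*(a) For all $v\ge1$ and $0<b\le b'\le\infty$, the number of $t\in J$ with $b\le\beta_t\le b'$ and $U_t\ge\lambda+c_1\beta_t/(4\sqrt v)$ is at most*
$$K+C\frac{\sqrt v}{b}(H\lambda+GZ)+C\min\{Kv,\ Gb'\sqrt v\}.$$

*(b) Let $\lambda\le1$ and $b>0$. Let $J_b$ be the set of $t\in J$ with $\beta_t^2\le b^2L_Q$, where $Q$ is the cell of $x_{t+1}$. Then*
$$\sum_{t\in J_b}\Delta(x_{t+1})\le C\Big(H\lambda+\sum_{t\in J}U_t^-+G(Z+b^2)\Big).$$

**Proof.** For any $w\ge0$, at most $1+2w$ steps $t\in J$ have both $x_{t+1}\in Q$ and $W_t(x_{t+1})\le w$. Indeed, at the last such step each earlier one contributes at least $1/2$ to the density, by (7).

(a) At these steps, $p_t\ge\max\{c_1\beta_t/(4\sqrt v),\,g_Q/2\}$. So (12) gives
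$$W_t(x_{t+1})\le CM_Q\sqrt v/b+C\min\{v,\ b'\sqrt v/g_Q\}.$$
Count the steps in each cell and sum over the cells, using (10).

(b) By (10), a step with $g_Q\le4(\lambda+U_t^-)$ has regret at most $C(\lambda+U_t^-)$. Every other step of $J_b$ has $p_t\ge g_Q/4$, and so
$$W_t(x_{t+1})\le8M_Q/g_Q+64b^2L_Q/g_Q^2.$$
Each such step in $Q$ has regret at most $Cg_Q$. Their total regret is therefore at most $C(g_Q+M_Q+b^2L_Q/g_Q)$. Sum over $Q$, using (10) and (11). ∎

Each of two light variables is at most twice their average. After enlarging the constants once, we may therefore use the same $Z$ in Lemmas 4.2–4.4.

### 4.2 Algorithmic consistency

We first give a finite-time form of the denseness of the queries.

**Theorem 4.5.** *There is a constant $c_0\in(0,1)$ with the following property. Suppose that $\beta_t\ge b>0$ on $J$, that $z\in\mathcal X$, and that*
$$1\le n\le c_0\min\Big\{H\ell^d,\ \frac{b^2}{(\Delta(z)+\varpi(\ell))^2},\ e^{c_0b^2}\Big\},\tag{13}$$
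*where $b^2/0=\infty$. Then $\mathbb P[N_{2H}(z)\le n]\le6e^{-c_0b^2}$.*

**Proof.** Let $c_0=\alpha^2$ for a small constant $\alpha\le1/2$, and put $\lambda=\alpha b/\sqrt n$. Condition (13) implies that $b\ge1$, that $\Delta(z)+\varpi(\ell)\le\lambda$, and that $1/H\le\alpha^2A^d/n\le A^d\lambda$. Hence $D(z)\le C\lambda$. No constant $C$ in this proof depends on $\alpha$.

Suppose that $N_{2H}(z)\le n$ and $Z\le\alpha^2b^2$. For every $t\in J$ we then have $v_t\le2n$ and $\Lambda_t\le\ln(2n)\le\alpha^2b^2$. If $\alpha$ is small enough, (9) gives
$$U_t\ge-C\lambda+\frac{c_1\beta_t}{2\sqrt{2n}}\ge\lambda+\frac{c_1\beta_t}{4\sqrt{2n}}.$$
So Lemma 4.4(a), with $v=2n$ and $b'=\infty$, counts all $H$ steps. Since $G\le C\ell^{-d}/\lambda$,
$$H\le Cn\ell^{-d}+C\frac{\sqrt n}{b}\Big(H\lambda+\frac{\alpha^2b^2}{\ell^d\lambda}\Big)\le Cn\ell^{-d}+C\alpha H\le C\alpha H.$$
This is impossible for small $\alpha$. Therefore $\mathbb P[N_{2H}(z)\le n]\le\mathbb P[Z>c_0b^2]\le2e\cdot e^{-c_0b^2}$. ∎

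**Corollary 4.6 (Fill distance).** *If $H\ell^d\ge C_2$ and $\beta_t\ge b\ge C_2$ on $J$, then*
$$\mathbb P[h_{2H}>3R\ell]\le C\ell^{-d}e^{-c_0b^2}.$$

**Proof.** Since $\Delta+\varpi(\ell)\le2F$, the value $n=1$ satisfies (13) when $C_2$ is large. Take a union bound over the $K$ centers $z_Q$. ∎

In particular, let $\ell_t=\min\{1,Ct^{-1/d}\}$ and $\beta_t\ge C\sqrt{\ln t}$ with $C$ large. The Borel–Cantelli lemma gives $h_t=O(t^{-1/d})$ almost surely, which is the optimal order.

### 4.3 Regret analysis

#### 4.3.1 The sawtooth schedule

Define the resolution at time $t$ by
$$\lambda_t=\min\big\{\lambda>0:\ \lambda\ge\varpi(\ell_t),\ \ \Gamma(\lambda)\le t\ell_t^d\lambda\big\}.$$
It always satisfies
$$\lambda_t\le\max\Big\{\varpi(\ell_t),\ \sqrt{\operatorname{vol}(\mathcal X)/(t\ell_t^d)}\Big\},$$
and it can be smaller when few points are nearly optimal. The following is our main result.

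**Theorem 4.7.** *Suppose Assumptions 1–5 hold. There are constants $C_0\ge1$ and $C$ such that BOKE, with the schedule and recommendation of Section 3.2 and any $b_0\ge C_0$, satisfies*
$$\mathbb E\mathscr S_T=\frac{\mathbb E\mathscr R_T}{T}\le\frac{2FT_0}{T}+\frac{Cb_0^2}{T}\sum_{t=1}^T\lambda_t\qquad\text{for all }T\ge1.\tag{14}$$
*In particular, if $\ell_t\to0$ and $t\ell_t^d\to\infty$, then $\mathbb E\mathscr S_T\to0$ and $\mathbb E\mathscr R_T=o(T)$.*

**Proof.** Let $H\ge T_0$ be a power of two, and put $\lambda=\lambda_H$. We claim that
$$\mathbb E\sum_{t\in J}\Delta(x_{t+1})\le Cb_0^2H\lambda.\tag{15}$$
This is trivial if $\lambda>1$, so assume $\lambda\le1$. By definition, $G\le H\lambda$. Then (11) gives $1\le K\le CH\lambda$, and hence $D(x^*)\le C\lambda$. No constant below depends on $b_0$.

The main task is to prove that
$$\mathbb EU_t^-\le C\lambda\qquad\text{for every }t\in J.\tag{16}$$
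We apply Lemma 4.2 with $z=x^*$ and $n=\lambda^{-2}$. By part (b) of that lemma, it suffices to treat the times in
$$J'=\{t\in J:N_t(x^*)\le n\}.$$
This is a random initial segment of $J$. Along it, $v_t$ is non-decreasing, $\Lambda_t$ is non-increasing, and
$$\lambda\sqrt{v_t}=\sqrt2\,e^{-\Lambda_t/2}\le\sqrt2.\tag{17}$$

**Step 1: before optimism fails.** Let $t_*$ be the first $t\in J'$ at which
$$c_1\beta_t<2C_1\sqrt{Z+\Lambda_t},\tag{18}$$
with $t_*=\infty$ if there is none. For $t\in J'$ with $t<t_*$, inequality (9) gives
$$U_t\ge-C\lambda+\frac{c_1\beta_t}{2\sqrt{v_t}}\ge\lambda+\frac{c_1\beta_t}{4\sqrt{v_t}}.\tag{19}$$
The second inequality uses (17) and $\beta_t\ge C_0$, with $C_0$ large. In particular, $U_t^-=0$ at these times.

**Step 2: the count when optimism fails.** Suppose $t_*<\infty$. Write
$$\tau=t_*-H+1,\qquad v=v_{t_*},\qquad\Lambda=\Lambda_{t_*},\qquad b=\beta_{t_*}.$$
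By (18), $1\le b\le C\sqrt{Z+\Lambda}$.

There are $\lfloor\tau/2\rfloor$ times $t$ with $\tau/2\le t-H+1<\tau$. Each has $b\le\beta_t\le2b$ by (6). Each also has $U_t\ge\lambda+c_1\beta_t/(4\sqrt v)$, by (19) and $v_t\le v$. Lemma 4.4(a) holds simultaneously for all values of its parameters, so it applies to these random ones. Using $K+1\le CH\lambda$, $G\le H\lambda$ and (17), we obtain
$$\tau\le CH\lambda\sqrt v\,(Z+b)\le CH\,e^{-\Lambda/2}(Z+\Lambda).$$
On the other hand, (6) and (18) give, for $C_0$ large,
$$\ln\frac H\tau\le\frac{b^2}{b_0^2}\le\frac{Z+\Lambda}{8}.$$
Combining the two displays and using $\ln y\le y/8+C$,
$$\frac\Lambda2\le\ln\frac H\tau+\ln\big(C(Z+\Lambda)\big)\le\frac{Z+\Lambda}{4}+C.$$
Thus $\Lambda\le Z+C$. In words, optimism cannot fail until $v_t\ge ce^{-Z}n$.

**Step 3: after optimism fails.** For $t\in J'$ with $t\ge t_*$, we have $\Lambda_t\le Z+C$. By (9) and (17),
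$$U_t^-\le C\lambda+C\lambda\,e^{\Lambda_t/2}\sqrt{Z+\Lambda_t}\le C\lambda e^Z.$$
Since $Z$ is light, this and Step 1 prove (16).

**Step 4: the regret of one block.** Let $Q$ denote the cell of $x_{t+1}$. By (10), the steps with $g_Q\le\lambda\sqrt{H/(t-H+1)}$ have total regret at most
$$C\lambda\sum_{j=1}^H\sqrt{H/j}\le CH\lambda.$$
Every other step has $\beta_t^2\le b_0^2\big(1+2\ln(g_Q/\lambda)\big)\le2b_0^2L_Q$. Lemma 4.4(b), together with (16) and $G\le H\lambda$, now gives (15).

**Step 5: summing the blocks.** For $H/2<t\le H$ we have $\ell_H\le\ell_t\le A\ell_H$. Hence $\varpi(\ell_H)\le\lambda_t$ and
$$\Gamma(A^d\lambda_t)\le\Gamma(\lambda_t)\le H\ell_H^d\,A^d\lambda_t.$$
It follows that $\lambda_H\le A^d\lambda_t$, and so $H\lambda_H\le2A^d\sum_{H/2<t\le H}\lambda_t$. Sum (15) over the powers of two $H$ with $T_0\le H<T$. These blocks miss fewer than $2T_0$ of the first $T$ queries, and each missed query has regret at most $F$. This proves (14). ∎

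**Corollary 4.8.** *Let $\kappa<1$, $F=L$ and $\ell_t=t^{-1/(d+2s-s\kappa)}$. In the setting of Theorem 4.7, uniformly over $f\in\mathcal C(s,\kappa,L)$,*
$$\mathbb E\mathscr S_T=O\Big(T^{-\frac{s}{d+2s-s\kappa}}\Big),\qquad\mathbb E\mathscr R_T=O\Big(T^{\frac{d+s-s\kappa}{d+2s-s\kappa}}\Big).$$

**Proof.** Splitting (3) over the sets $\{2^j\le1+\Delta/\lambda<2^{j+1}\}$ gives
$$\Gamma(\lambda)\le\sum_{j\ge0}\frac{j+2}{2^j\lambda}\,L(2^{j+1}\lambda)^\kappa=O(\lambda^{\kappa-1}).$$
So $\lambda_t=O\big(\ell_t^s+(t\ell_t^d)^{-1/(2-\kappa)}\big)=O\big(t^{-s/(d+2s-s\kappa)}\big)$. Insert this in (14), noting that $s<d+2s-s\kappa$. ∎

For $s=2$ and $\kappa=0$, the bandwidth is Silverman's $t^{-1/(d+4)}$ and the simple regret is $O(T^{-2/(d+4)})$. For nondegenerate interior maxima on an interval, $\ell_t=t^{-1/4}$ gives $\mathbb E\mathscr R_T=O(\sqrt T)$, without the logarithmic factor of [6].

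No algorithm improves on these rates. The argument is the classical one (cf. [5, 7, 8]), and Appendix A.3 carries it out for our class.

**Proposition 4.9.** *Let the noise be i.i.d. $\mathcal N(0,\varsigma^2)$, and let $L$ be large enough in terms of $\mathcal X$, $s$ and $\kappa$. Uniformly over all algorithms and recommendation rules,*
$$\sup_{f\in\mathcal C(s,\kappa,L)}\mathbb E\mathscr S_T=\Omega\Big(T^{-\frac{s}{d+2s-s\kappa}}\Big),$$
*and the same lower bound holds for $\mathbb E\mathscr R_T/T$.*

#### 4.3.2 The original schedules

We now return to the condition $\beta_t=\Omega(\sqrt{\ln t})$ of [1]. We use a deterministic recommendation that maximizes a lower confidence bound:
$$\hat x_T\in\operatorname*{arg\,max}_{x\in X_T}\Big\{m_T(x)-\zeta\sqrt{\ln T/W_T(x)}\Big\}.\tag{20}$$

**Theorem 4.10.** *Suppose $\beta_t\ge b_1\sqrt{\ln t}$ for $t\ge T_0$, where $b_1>0$ is arbitrary, and put $q=\min\{1,c_0b_1^2\}$. There is a constant $C_3\ge1$ such that, for $\zeta\ge C_3$ and $T\ge4T_0$, with probability at least $1-CT^{-q}$,*
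$$\mathscr S_T\le C\zeta\bigg((1+b_1^{-1})\,\varpi(A^2\ell_T)+\sqrt{\frac{\ln T}{\min\{T\ell_T^d,\,T^q\}}}\bigg).\tag{21}$$
*Almost surely, (21) holds for all large $T$. In particular, $\mathscr S_T\to0$ almost surely whenever $\ell_t\to0$ and $t\ell_t^d/\ln t\to\infty$.*

**Proof.** Let $H$ be the power of two in $(T/4,T/2]$. Then $\ell_T\le\ell_H\le A^2\ell_T$ and $\ln T\le3\ln H$. Let $n$ be the right side of (13) for $z=x^*$ and $b=b_1\sqrt{\ln H}$. It suffices to show that
$$\mathscr S_T\le C\varpi(\ell_H)+C\zeta\sqrt{\ln T/n}.$$
This is trivial if $n<1$. Assume $n\ge1$, so that $\ell_T^{-d}\le CT$.

Cover $\mathcal X$ by at most $CT$ balls of radius $R\ell_T$ centered in $\mathcal X$. Apply Lemma 4.1(b) to each of them, for the block starting at $T$, with $T$ in place of $n$ and $u=3\ln T$. Every $x\in X_T$ has $W_T(x)\ge1$. So, outside an event of probability $CT^{-2}$,
$$\big|m_T(x)-f^*+\bar\Delta(x)\big|\le\zeta\sqrt{\ln T/W_T(x)}\qquad\text{for all }x\in X_T,$$
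where $\bar\Delta(x)=\sum_{i\le T}k_T(x,x_i)\Delta(x_i)/W_T(x)$.

By Theorem 4.5, outside an event of probability $6H^{-q}$, the ball $B(x^*,2R\ell_H)$ contains more than $n$ of the first $2H$ queries. Split it into at most $C$ sets of diameter at most $r_0\ell_T$. Some query $x'$ in the ball then has $W_T(x')\ge cn$, and $\bar\Delta(x')\le C\varpi(\ell_H)$ by (2). Comparing $\hat x_T$ with $x'$ in (20) gives
$$\bar\Delta(\hat x_T)\le\bar\Delta(x')+2\zeta\sqrt{\ln T/W_T(x')}.$$
Since $\Delta(\hat x_T)\le C\big(\bar\Delta(\hat x_T)+\varpi(\ell_T)\big)$ by (2), the claim follows.

The probabilities of the first exceptional events are summable over $T$. The second event depends on $T$ only through $H$, and its probabilities are summable over powers of two. The Borel–Cantelli lemma gives the almost sure statement. ∎

Theorem 4.10 places no upper bound on $\beta_t$. The cumulative regret does require one, and the threshold is the same for every non-constant objective.

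**Theorem 4.11.** *Suppose that $f$ is not constant, that $\ell_t\to0$ and $t\ell_t^d\to\infty$, and that $\beta_t$ is non-decreasing and unbounded. Then $\mathbb E\mathscr R_T=o(T)$ if and only if $\beta_t^2=o(t\ell_t^d)$.*

**Proof.** *Sufficiency.* Fix $\lambda\in(0,1]$ and put $n=\lambda^{-2}$. For large $H$ we have $\varpi(\ell)+1/H\le\lambda$. Lemma 4.2 at $z=x^*$ then gives, for $t\in J$,
$$\mathbb EU_t^-\le C\lambda+\mathbb E\big(C_1\sqrt{Z+\ln(2n)}-c_1\beta_H\big)^+.$$
The last term tends to zero as $H\to\infty$, because $Z$ is light. By Lemma 4.4(b) with $b=\beta_{2H}$, the expected regret of the block is at most
$$CH\lambda+o(H)+C\beta_{2H}^2\ell_H^{-d}/\lambda=CH\lambda+o(H).$$
Sum over dyadic blocks, and then let $\lambda\to0$.

*Necessity.* Choose $\rho>0$ and a ball $V\subset\mathcal X$ on which $\Delta\ge\rho$. For large $H$, the ball $V$ contains at least $c\operatorname{vol}(V)\ell^{-d}$ disjoint balls of radius $2R\ell$. Apply Theorem 4.5 at their centers, with $b=\beta_H$ and
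$$n=c_0\min\Big\{H\ell^d,\ \frac{\beta_H^2}{4\|\Delta\|_\infty^2},\ e^{c_0\beta_H^2}\Big\}.$$
For large $H$ we have $n\ge1$, and each ball receives more than $n$ queries with probability at least $1/2$. Hence
$$\mathbb E\mathscr R_{2H}\ge c\rho\operatorname{vol}(V)\,\ell^{-d}n.\tag{22}$$
The right side is $\Omega(\min\{H,\beta_H^2\ell_H^{-d}\})$. It can be $o(H)$ only if $\beta_H^2=o(H\ell_H^d)$. ∎

**Remark 4.12.** The usual schedule does lose a logarithm. Take $\ell_t=t^{-1/(d+2s)}$ and $\beta_t=b_1\sqrt{\ln t}$ with $c_0b_1^2\ge1$. Fix a non-constant $f_0\in\mathcal C(s,0,L)$, and apply (22) to $f=\beta_H(H\ell_H^d)^{-1/2}f_0$. For large $H$, this $f$ lies in the same class and $n=\Omega(H\ell_H^d)$. The worst-case cumulative regret is therefore $\Omega\big(T^{(d+s)/(d+2s)}\sqrt{\ln T}\big)$. The finite-armed analogue of this loss is known [14, 16].

## 5 Conclusions

We have replaced the asymptotic guarantee for BOKE by finite-time bounds. With the sawtooth schedule, its expected simple and cumulative regrets are minimax optimal up to constants on every class $\mathcal C(s,\kappa,L)$ with $\kappa<1$ and $L$ large. The following points remain open.

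- **Sharp maxima.** Theorem 4.7 applies when $\kappa\ge1$, but we do not claim optimality there. A spatially varying bandwidth may be needed.
- **Deterministic recommendations.** The logarithm-free simple regret uses a randomized recommendation. Our bound for the deterministic rule (20) contains a logarithm.
- **Tuning.** The bandwidths are deterministic, and the optimal choice depends on $s$ and $\kappa$. The constant $C_0$ depends on the noise level and the range of $f$. We have not optimized it or tested the schedule numerically.

## Appendix A. Omitted proofs

### A.1 Proofs for Section 2.2

The Hölder case follows from $\varpi\le\omega_f$.

Suppose $\nabla f$ is $L'$-Lipschitz and all maximizers are interior. Near the set of maximizers, the point $x+\nabla f(x)/L'$ lies in $\mathcal X$ and has value at least $f(x)+\|\nabla f(x)\|^2/(2L')$. Away from that set, $\Delta$ is bounded below. Hence $\|\nabla f\|^2\le L''\Delta$ on $\mathcal X$ for some $L''$. For $\|x-x'\|\le r$, it follows that
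$$\Delta(x)\le\Delta(x')+r\sqrt{L''\Delta(x')}+\tfrac12L'r^2\le2\Delta(x')+\big(\tfrac14L''+\tfrac12L'\big)r^2.$$

In the third example there are finitely many maximizers, and $\Delta$ grows quadratically near each. So $\operatorname{vol}\{\Delta\le u\}=O(\sqrt u)$. ∎

### A.2 Proofs for Section 4.1

**Proof of Lemma 4.1.** (a) Let $\Phi$ be the family of functions $\Psi((x-\cdot)/\ell')$ on $\mathcal X$, with $x\in B_1(z)$ and $\ell'\in[\ell/A,\ell]$. They all vanish outside $B_2(z)$. In the supremum norm, they depend in a $\theta$-Hölder way, with constant $C$, on the parameter
$$\big((x-z)/\ell,\ \ell'/\ell\big)\in B(0,R)\times[1/A,1].$$
So, for each $j\ge0$, there is an $\eta4^{-j}$-net $\Phi_j\subset\Phi$ with at most $(C4^j/\eta)^{(d+1)/\theta}$ elements. For $\psi\in\Phi$, let $\psi_j$ be a nearest element of $\Phi_j$. Then $|\psi_j-\psi_{j-1}|\le5\eta4^{-j}$.

Put $\gamma'=\gamma/(5\varsigma^2)$ and $u_j=u+C(j+\ln(e/\eta))$. Apply (8) to every $\psi_0$ with parameters $(\gamma',u_0)$, and to every difference $\psi_j-\psi_{j-1}$ with parameters $(4^j\gamma',u_j)$. If $C$ is large, the total failure probability is at most $e^{-u}$.

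Now let $\psi=k_t(x,\cdot)$. We have $\psi=\psi_0+\sum_{j\ge1}(\psi_j-\psi_{j-1})$ uniformly, and
$$\sum_{i\le t}\psi_0(x_i)^2\le\sum_{i\le t}\psi_0(x_i)\le W_t(x)+\eta N_t(z).$$
Summing along the chain gives
$$|\nu_t(x)|\le\frac{\gamma'\varsigma^2}{2}\Big(W_t(x)+\eta N_t(z)+25\eta^2N_t(z)\sum_{j\ge1}4^{-j}\Big)+\sum_{j\ge0}\frac{u_j}{4^j\gamma'},$$
which proves (a).

(b) For $j\ge0$, put $w_j=2^{-j}n$. Apply (a) with $\eta=2^{-j}$, with $\gamma=\sqrt{(u+j+1)/w_j}$, and with $u+j+1$ in place of $u$. The failure probabilities sum to less than $e^{-u}$.

If $N_t(z)\le n$ and $W_t(x)>0$, then $W_t(x)\le n$, so $w_j/2<W_t(x)\le w_j$ for some $j\ge0$. For this $j$ we get $|\nu_t(x)|\le C\sqrt{w_j(u+j+1)}$. The claim follows from $w_j<2W_t(x)$ and $j\le\log_2(n/W_t(x))$. ∎

### A.3 Proofs for Section 4.3

**Proof of Proposition 4.9.** Constants in this proof depend only on $\mathcal X,s,\kappa$ and $\varsigma$. Fix a ball $B(z_0,2\rho)\subset\mathcal X$. For $0<\delta\le\min\{1,\rho/4\}$, let
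$$V_0=B\big(z_0,\ \rho\delta^{s\kappa/d}+4\delta\big)\subset\mathcal X.$$
This ball contains $M\ge\max\{4,c\delta^{s\kappa-d}\}$ disjoint open balls $V_1,\dots,V_M$ of radius $\delta$, with centers $z_1,\dots,z_M$. Define
$$\phi_0(x)=\delta+\operatorname{dist}(x,V_0),\qquad\phi_i(x)=\phi_0(x)-(\delta-\|x-z_i\|)^+\quad(1\le i\le M),$$
and put $f_i=-\phi_i^s$ for $0\le i\le M$.

Let $i\ge1$. The function $\phi_i$ is nonnegative and 2-Lipschitz, and it vanishes at $z_i$. So the gap of $f_i$ is $\phi_i^s\le C$. The inequality $(a+2r)^s\le2a^s+Cr^s$ gives $\varpi(r)\le Cr^s$. The set $\{\phi_i\le w\}$ equals $B(z_i,w)$ for $w<\delta$, and it lies in $B(z_0,Cw^{s\kappa/d})$ for $\delta\le w\le1$. Its volume is therefore at most $Cw^{s\kappa}$ for every $w>0$. Thus $f_i\in\mathcal C(s,\kappa,L)$ for large $L$.

Let $\mathbb P_i$ be the law of the run under $f_i$, and let $n_i$ be the number of queries in $V_i$. Since $|f_i-f_0|\le\delta^s\mathbf 1_{V_i}$, the chain rule gives
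$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{\delta^{2s}\,\mathbb E_0n_i}{2\varsigma^2}.$$
By Pinsker's and Jensen's inequalities,
$$\frac1M\sum_{i=1}^M\mathbb P_i[\hat x_T\in V_i]\le\frac1M+\sqrt{\frac{T\delta^{2s}}{4\varsigma^2M}}.$$
The right side is at most $1/2$ when $\delta=cT^{-1/(d+2s-s\kappa)}$ with $c$ small. Under $f_i$, every point outside $V_i$ has gap at least $\delta^s$. Hence $\mathbb E_i\mathscr S_T\ge\delta^s/2$ for some $i$. Applying this to the uniformly random recommendation gives the bound for $\mathbb E\mathscr R_T/T$. ∎
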